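# Smoothing in complicated 3D domains: A sharp stability threshold and a lower bound for Laplacian regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far the stability of spatial regression with differential regularization can be made independent of the shape of a three-dimensional (3D) domain. We consider the linear finite element estimator with Laplacian penalty, Neumann conditions and no covariates. The stiffness matrix has nonpositive off-diagonal entries, the mesh and design resolve the smoothing bandwidth, and the local sampling density varies by at most a factor $\kappa$. We find an explicit $p^*(\kappa)$ such that the estimator is stable in $L^p$, uniformly over domains, for $2<p<p^*(\kappa)$, and is not for $p>p^*(\kappa)$. We then consider connected voxel masks of macroscopic diameter, with between $1$ and $r$ observations per node, and put $\theta=1/p^*(4r)$. At a bandwidth of $\ell$ voxels, the worst amplification of bounded data is $\ell^{2\theta+o(1)}$. For voxel side $s$, Gaussian errors and finite element signals with bounded discrete Laplacian, the best worst-case sup-norm rate of the estimator is $s^{2/(5+4\theta)+o(1)}$, even with oracle tuning. The minimax rate is $s^{2/5+o(1)}$. The gap is present, though numerically small, with one observation per node.

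**KEYWORDS**

finite elements, functional principal component analysis, Lebesgue constant, minimax rate, smoothing

## 1 | INTRODUCTION

This article concerns signals recorded inside volumes with folds, cavities and narrow connections, such as the gray matter of the brain. For such data, Arnone et al. (2023) developed a 3D version of spatial regression with partial differential equation regularization (SR-PDE), together with a functional principal component analysis (FPCA). The fitted maps are interpreted locally, by looking at where they take large values. It therefore matters whether the shape of the domain can itself produce large values.

Arnone et al. (2023) prove consistency and asymptotic normality for a fixed domain and mesh. Since the method is intended for complicated shapes, one would like guarantees whose constants do not depend on the shape. Least squares supplies one in $L^2$: smoothing never increases the sum of squares of the data. We ask how far this extends toward the sup norm.

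For the Laplacian penalty, under the mesh and design conditions of Section 2.1, the answer is a finite exponent $p^*(\kappa)$. It depends only on the ratio $\kappa$ between the largest and smallest local sampling densities. On voxel masks, the same exponent determines the worst overshoot and the best attainable sup-norm rate. That rate is polynomially slower than the minimax rate, and no rule for choosing the smoothing parameter repairs it.

Earlier work on SR-PDE treats planar domains and surfaces (Sangalli et al., 2013; Lila et al., 2016), with $L^2$ rates on a fixed domain (Arnone et al., 2022). On an interval, smoothing splines behave like kernel smoothers (Silverman, 1984; Nychka, 1995). Hangelbroek et al. (2010) bound Lebesgue constants for kernel interpolation at quasi-uniform sites on a fixed manifold. Fuselier et al. (2026) discuss the sup-norm instability of Laplacian spline interpolation on graphs.

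The closest shape-free results concern constant density. In that case the limiting smoother $(I+b^4\Delta^2)^{-1}$ is the average of the resolvents $(I\pm ib^2\Delta)^{-1}$. These are bounded in every $L^p$, $1<p<\infty$, on any domain (Liskevich & Perelmuter, 1995); Crouzeix and Thomée (2001) give finite element analogues. Kunstmann (2002) shows that resolvent bounds deteriorate with $p$ on horn-shaped domains. A perturbation argument extends the positive results to nearly constant densities, but does not locate a threshold. To our knowledge, both the threshold and the resulting loss of rate are new.

The upper bound uses nonlinear test functions, in the tradition of $L^p$ dissipativity and Bellman functions (Cialdea & Maz'ya, 2005; Carbonaro & Dragičević, 2020). The lower bound combines rooms-and-passages domains (see Hempel et al., 1991) with parametric resonance (Meissner, 1918). An extremal coefficient alternating over four quadrants also appears in Piccinini and Spagnolo (1972), for a different problem. The new ingredients are an explicit monotone vector field and an explicit spiral that attain the same exponent.

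Section 2 presents the estimator and the main theorems, Section 3 treats FPCA, and Section 4 discusses the size of the effect. The proofs of the results of Section 2 form the Supporting Information, which follows the references.

## 2 | NONPARAMETRIC REGRESSION WITH LAPLACIAN PENALIZATION

Let $\Omega\subset\mathbb R^3$ be a bounded connected polyhedral domain. We observe

$$z_i=f(\mathbf x_i)+\epsilon_i,\qquad i=1,\dots,n,$$

at fixed, possibly repeated, locations $\mathbf x_i\in\bar\Omega$, with centered errors. Given a forcing term $w$, SR-PDE minimizes

$$\sum_{i=1}^n\{z_i-f(\mathbf x_i)\}^2+\lambda\int_\Omega(-\Delta f-w)^2$$

under homogeneous Neumann conditions. The standard choice is $w=0$.

### 2.1 | Finite elements and sampling designs

Let $V_h$ be the space of continuous piecewise linear functions on a tetrahedral mesh, with nodal basis $\{\psi_k\}$. We identify its elements with their vectors of nodal values. Set

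$$\Psi_{ik}=\psi_k(\mathbf x_i),\qquad (R_0)_{kl}=\int\psi_k\psi_l,\qquad (R_1)_{kl}=\int\nabla\psi_k\cdot\nabla\psi_l,$$

and $\Delta_h=-R_0^{-1}R_1$. For $w\in V_h$, the estimator $\hat f=\hat f[z,w]$ of Arnone et al. (2023, Proposition 2) solves

$$\Psi^\top\Psi\hat f+\lambda R_1\hat g=\Psi^\top z,\qquad R_1\hat f-R_0\hat g=R_0w. \tag{1}$$

The solution is unique, because $\ker R_1$ consists of the constants. For a signal $f\in V_h$, substitution in (1) gives the bias of the standard estimator:

$$\mathbb E\hat f[z,0]-f=\hat f[0,\Delta_hf]. \tag{2}$$

We use two assumptions.

**(A1)** The off-diagonal entries of $R_1$ are nonpositive.

**(A2)** The domain is divided into cells $\Omega_j$, each a union of tetrahedra. Each observation is allotted, in fractions summing to one, to cells whose closure contains it. For some $\rho_0,h>0$, the resulting counts $n_j$ and all $v\in V_h$ satisfy

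$$\kappa^{-1/2}\le\frac{n_j}{\rho_0|\Omega_j|}\le\kappa^{1/2},\qquad |\Omega_j|\Big(\max_{\bar\Omega_j}v-\min_{\bar\Omega_j}v\Big)^2\le h^2\int_{\Omega_j}|\nabla v|^2 .$$

Assumption (A1) holds when no dihedral angle is obtuse. If the cells are single tetrahedra, $h$ can be taken as their largest diameter. We call $b=(\lambda/\rho_0)^{1/4}$ the *bandwidth*.

### 2.2 | Stability properties

**Proposition 1.** *For each $\kappa>1$, there is a unique pair $0<\tau<a<\pi/4$ such that*

$$\frac{\tan(a+\tau)}{\tan(a-\tau)}=\sqrt\kappa,\qquad \log\frac{\sin(2a+2\tau)}{\sin(2a-2\tau)}=(\pi-4\tau)\tan 2a. \tag{3}$$

*The function $p^*(\kappa)=1/\sin^2a$ is a continuous decreasing bijection from $(1,\infty)$ onto $(2,\infty)$.*

**Theorem 1.** *Let $\kappa>1$.*

*(a) If $2<p<p^*(\kappa)$, there are $C,h_0>0$, depending only on $p$ and $\kappa$, with the following property. Whenever (A1) and (A2) hold and $h\le h_0b$, all $z$ and $w$ satisfy*

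$$\sum_i|\hat f(\mathbf x_i)|^p+\rho_0\int_\Omega|\hat f|^p\le C\Big\{\sum_i|z_i|^p+\rho_0\int_\Omega|b^2w|^p\Big\}. \tag{4}$$

*(b) If $p^*(\kappa)<p<\infty$, there is a sequence of domains, meshes, designs and values of $\lambda$, satisfying (A1), (A2) and $h/b\to0$, along which the best constant in (4) diverges. This remains true if (4) is restricted to $w=0$, or to $z=0$.*

By (2), part (a) gives the shape-free bias bound $\|\mathbb E\hat f-f\|_{L^p}\le Cb^2\|\Delta_hf\|_{L^p}$ for the standard estimator. Sections A and B prove Proposition 1 and part (a). Sections C and D prove part (b).

### 2.3 | Asymptotic properties on voxel masks

A *mask* is a face-connected union of cubes from a grid of side $s$. Each cube is divided into the six tetrahedra around its diagonal in direction $(1,1,1)$.

Fix an integer $r\ge1$. Let $\mathcal M_s$ be the family of masks in $[0,1]^3$ of diameter at least $1/2$, with designs that place between $1$ and $r$ observations at every node and none elsewhere. The case $r=1$ is an image observed once at each node. Even then the sampling density is uneven: a solid block has about one node per voxel, whereas a strand one voxel thick has four. Put

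$$\theta=1/p^*(4r),\qquad \rho_0=2\sqrt r\,s^{-3},\qquad \ell=b/s.$$

Write $\hat f_\lambda=\hat f[z,0]$ and $\mathcal F=\{f\in V_h:\|\Delta_hf\|_\infty\le1\}$. The Lebesgue constant and the normalized maximal bias are

$$\Lambda_1=\sup_{\max|z_i|\le1}\|\hat f_\lambda\|_\infty,\qquad \Lambda_2=b^{-2}\sup_{f\in\mathcal F}\|\mathbb E\hat f_\lambda-f\|_\infty .$$

**Theorem 2.** *For every $\varepsilon>0$ there is $\ell_0=\ell_0(\varepsilon,r)$ such that, if $\ell\ge\ell_0$ and $b\le1/8$,*

$$\ell^{2\theta-\varepsilon}\le\sup_{\mathcal M_s}\Lambda_k\le\ell^{2\theta+\varepsilon},\qquad k=1,2.$$

One might hope to avoid this amplification by tuning $\lambda$ to the domain or to the data. The next result rules that out.

**Theorem 3.** *Let the errors be independent $\mathcal N(0,\sigma^2)$, with $\sigma>0$ fixed, and put $\alpha=2/(5+4\theta)$. For every $\varepsilon>0$, the following hold as $s\to0$.*

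*(a) With the infimum taken over all estimators, and $c,C>0$ depending only on $r$ and $\sigma$,*

$$c\,s^{2/5}\le\sup_{\mathcal M_s}\,\inf_{\tilde f}\,\sup_{f\in\mathcal F}\mathbb E\|\tilde f-f\|_\infty\le C s^{2/5}\sqrt{\log(1/s)} .$$

*The upper bound is attained by least squares with penalty $s^{-13/5}\int|\nabla f|^2$.*

*(b) If $\ell=s^{-2\alpha}$, then $\sup_{\mathcal M_s}\sup_{f\in\mathcal F}\mathbb E\|\hat f_\lambda-f\|_\infty\le s^{\alpha-\varepsilon}$.*

*(c) There are a member of $\mathcal M_s$ and a signal $f\in\mathcal F$ such that*

$$\mathbb P\Big(\inf_{\lambda>0}\|\hat f_\lambda-f\|_\infty\ge s^{\alpha+\varepsilon}\Big)\to1 .$$

In (c) the infimum is inside the probability. The bound thus covers generalized cross-validation, as well as an oracle that knows $f$. Theorem 2 is proved in Sections B and D, and Theorem 3 in Section E.

## 3 | SMOOTH FUNCTIONAL PRINCIPAL COMPONENTS

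Let $Z$ be an $m\times n$ matrix of $m\ge2$ signals, with centered columns, and let $v_i^2=\sum_jZ_{ji}^2$ be the total variation at $\mathbf x_i$. In the FPCA of Arnone et al. (2023), the first component $\hat f_1\in V_h$ and its unit vector of scores $\hat\xi$ minimize

$$\sum_{j,i}\{Z_{ji}-\xi_jf(\mathbf x_i)\}^2+\lambda\int_\Omega(\Delta_hf)^2 .$$

In ordinary PCA, a squared loading on this scale never exceeds the total variation at its location. Regularization changes this.

**Proposition 2.** *Under the conditions of Theorem 1(a), $\sum_i|\hat f_1(\mathbf x_i)|^p\le C\sum_iv_i^p$. For every member of $\mathcal M_s$,*

$$\sup_{Z\ne0}\frac{\|\hat f_1\|_\infty}{\max_iv_i}=\Lambda_1 .$$

*Proof.* Minimizing over $f$ gives $\hat f_1=\hat f[Z^\top\hat\xi,0]$, and $|(Z^\top\hat\xi)_i|\le v_i$. This proves both upper bounds.

Now take $Z=\xi_0z^\top$, where $\xi_0$ is a centered unit vector and $z$ attains $\Lambda_1$. Let $S$ be the positive semidefinite matrix that maps data to fitted values. The profiled criterion is a constant minus $(\xi^\top\xi_0)^2z^\top Sz$, and $z^\top Sz>0$. Hence $\hat\xi=\pm\xi_0$ and $\hat f_1=\pm\hat f[z,0]$, while $v_i=|z_i|$. ∎

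## 4 | DISCUSSION

Solving (3) gives the following approximate values.

| $r$ | $\kappa=4r$ | $p^*(\kappa)$ | overshoot exponent $2\theta$ | rate exponent $\alpha$ |
|---|---|---|---|---|
| 1 | 4 | 81 | 0.025 | 0.396 |
| 4 | 16 | 20 | 0.10 | 0.385 |
| 25 | 100 | 7.5 | 0.27 | 0.361 |
| 2500 | 10,000 | 2.8 | 0.71 | 0.312 |

For an image observed once per node, the conclusion is largely reassuring. No shape-free sup-norm bound exists, but the growth is very slow on every mask. The loss is greater for uneven designs, and $\alpha\to2/7$ as $r\to\infty$.

The mechanism is a resonance. Along a narrow domain, the pair $(\hat f,\hat g)$ behaves like a damped oscillator whose stiffness is the sampling density. A tapering shape weakens the damping, and switching the density at every quarter turn feeds the oscillation. The gradient penalty of Theorem 3(a) obeys a maximum principle and has no such resonance.

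Our extremal domains are artificial, and we make no claim that the effect is visible in brain data. The constants have not been evaluated. Unstructured meshes, such as the one in the application of Arnone et al. (2023), need not satisfy (A1). The endpoint $p=p^*(\kappa)$, meshes violating (A1), and operators with a transport term are not treated here.

## SUPPORTING INFORMATION

Positive constants $c,C$ may depend on fixed parameters, such as $p$, $\kappa$, $r$, $\sigma$ and $\varepsilon$. They never depend on the domain, the mesh size or $\lambda$. We write $x\asymp y$ for $cy\le x\le Cy$.

### A | The critical exponent and a test field

**Proof of Proposition 1.** Put $A=2a$, $B=2\tau$ and $\eta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Then (3) reads

$$\sin B=\eta\sin A,\qquad \Phi:=L\cot A+2B=\pi,\qquad\text{where } L=\log\frac{\sin(A+B)}{\sin(A-B)}.$$

For fixed $\eta$, we have $dB/dA=\tan B/\tan A$ and $dL/dA=-2\tan B$. Hence $d\Phi/dA=-L/\sin^2A<0$. On $(0,\pi/2)$, $\Phi$ decreases from $\infty$ to $2\arcsin\eta<\pi$, so there is exactly one root.

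For fixed $A$, $\Phi$ increases from $0$ to $\infty$ as $\eta$ runs over $(0,1)$. The root is therefore an increasing bijection from $(0,1)$ onto $(0,\pi/2)$, and hence is continuous. ∎

Set $k=\kappa^{1/4}$, $T=\pi/2-2\tau$ and $G=e^{T\tan2a}$. Equations (3) give

$$G=\frac{k\cos(a+\tau)}{\cos(a-\tau)}=\frac{\sin(a+\tau)}{k\sin(a-\tau)}. \tag{5}$$

For $u=(f,g)\in\mathbb R^2$, put $J_\rho u=(-g,\rho f)$ and $F(u)=|u|^{p/2-1}u$. The map $J_1$ is a quarter turn, and

$$J_\rho J_1=\rho J_1J_{1/\rho}. \tag{6}$$

We use the standard relations, valid for $p\ge2$,

$$|F(u)-F(u')|^2\asymp(|u|+|u'|)^{p-2}|u-u'|^2\asymp(|u|^{p-2}u-|u'|^{p-2}u')\cdot(u-u'). \tag{7}$$

**Lemma 1.** *If $2<p<p^*(\kappa)$, there is $X:\mathbb R^2\to\mathbb R^2$, positively homogeneous of degree $p-1$, such that*

(i) $\{X(u)-X(u')\}\cdot(u-u')\ge c|F(u)-F(u')|^2$;

(ii) $X(u)\cdot J_\rho u\ge c|u|^p$ *for* $\kappa^{-1/2}\le\rho\le\kappa^{1/2}$;

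(iii) $|X(u)-X(u')|\le C(|u|+|u'|)^{p/2-1}|F(u)-F(u')|$.

*Proof.* Choose $\kappa'>\kappa$ with $p^*(\kappa')=p$. In this proof, $a,\tau,k,T,G$ refer to $\kappa'$. Put $q=p-1=\cot^2a$.

In the closed first quadrant, write $\zeta=f+ikg=|\zeta|e^{it}$. Let $t_0$ be the point of $[\tau,\pi/2-\tau]$ nearest to $t$, and let $\chi=a+t-t_0$, so that $0<\chi<2a$. Define

$$W(\zeta)=|\zeta|^qe^{it}e^{-2t_0\cot a}(\cos\chi)^{q-1}\{\cos\chi\sin(2a-\chi)+i\sin^2(\chi-a)\}$$

and $X_0(u)=(\operatorname{Re}W,\;k\operatorname{Im}W)$. Extend $X_0$ to the plane by $X_0(J_1u)=J_1X_0(u)$.

*Continuity.* We have

$$X_0(1,0)=e^{-2\tau\cot a}\cos^{q-1}(a-\tau)\,\big(\cos(a-\tau)\sin(a+\tau),\;k\sin^2\tau\big).$$

Evaluating $W$ at $\zeta=ik$ and using (5) gives

$$X_0(0,1)=G^{q-1}e^{-2T\cot a}J_1X_0(1,0).$$

The scalar factor equals one, because $(q-1)\tan2a=2\cot a$. Thus $X_0$ is well defined, piecewise smooth and locally Lipschitz.

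*Monotonicity.* It suffices to show that the Jacobian of $W$ has a nonnegative quadratic form in each sector.

Where $t_0=t$, $W$ is a positive multiple of $|\zeta|^qe^{-2t\cot a}e^{it}$. In the polar frame, its quadratic form is a positive multiple of $(\xi_1\cot a-\xi_2)^2$.

In the other two sectors $t_0$ is constant. Rotate both $\zeta$ and $W$ by $a-t_0$, and write $x+iy=|\zeta|e^{i\chi}$. The field becomes a positive multiple of

$$\big(2x^q\cot a-qx^{q-1}y,\;x^q\big).$$

Its quadratic form is $q(q-1)x^{q-2}(x\tan2a-y)\xi_1^2$, which is nonnegative because $0<\chi<2a$. Hence $X_0$ is monotone on $\mathbb R^2$.

*Positivity.* In the first quadrant,

$$X_0(u)\cdot J_\rho u=(k^2\rho-1)fg\operatorname{Re}(W/\zeta)+k(\rho f^2+g^2)\operatorname{Im}(W/\zeta).$$

Here $k^2\rho>1$, $\operatorname{Re}(W/\zeta)>0$ and $\operatorname{Im}(W/\zeta)\ge0$. The first term is positive off the axes. The second is positive on the axes, where $\chi=a\pm\tau$. Compactness, homogeneity and (6) give (ii) for $X_0$.

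Finally, let $X=X_0+c_0|u|^{p-2}u$, with $c_0>0$ small enough to preserve (ii). Then (i) and (iii) follow from (7). ∎

### B | Upper bounds

In Sections B and D, lengths are measured in units of $b$. Let $\mu$ give mass $1/(\rho_0b^3)$ to each observation. Put $u=(f,g)=(\hat f,b^2\hat g)$, and write $w$ for the original $b^2w$. System (1) becomes

$$\mathcal B(u,v):=\int\nabla u:\nabla v-\int gv_1+\int fv_2\,d\mu=\int wv_1+\int zv_2\,d\mu \tag{8}$$

for all $v=(v_1,v_2)\in V_h^2$. Let $\Pi$ denote nodal interpolation, and set

$$\mathcal E(u)=\int|\nabla\Pi F(u)|^2+\sum_j|\Omega_j|\max_{\bar\Omega_j}|u|^p .$$

**Lemma 2.** *Under the conditions of Theorem 1(a), with $h_0$ small enough, every $u\in V_h^2$ satisfies $\mathcal B(u,\Pi X(u))\ge c\,\mathcal E(u)$.*

*Proof.* Put $v=\Pi X(u)$ and $\omega_{il}=-(R_1)_{il}\ge0$ for $i\ne l$. The rows of $R_1$ sum to zero, so Lemma 1(i) gives

$$\int\nabla u:\nabla v=\sum_{i<l}\omega_{il}(u_i-u_l)\cdot(v_i-v_l)\ge c\int|\nabla\Pi F(u)|^2. \tag{9}$$

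Let $Y_j$ be the contribution of cell $j$ to the other two terms of $\mathcal B$, using its allotted share of $\mu$. That share has mass $\rho_j|\Omega_j|$, with $\kappa^{-1/2}\le\rho_j\le\kappa^{1/2}$. Let $\bar u$ be a nodal value of largest modulus in the cell, and let $d_j$ be the diameter of the set of nodal values of $F(u)$ there.

If $d_j=0$, then $Y_j=|\Omega_j|X(\bar u)\cdot J_{\rho_j}\bar u$. By Lemma 1(ii), homogeneity and uniform continuity, there is $c_1>0$ such that $Y_j\ge c|\Omega_j||\bar u|^p$ whenever $d_j\le c_1|\bar u|^{p/2}$. Otherwise $|\bar u|^p\le d_j^2/c_1^2$, and we use $|Y_j|\le C|\Omega_j||\bar u|^p$. In both cases, (A2) gives

$$Y_j\ge c|\Omega_j||\bar u|^p-C|\Omega_j|d_j^2\ge c|\Omega_j||\bar u|^p-Ch_0^2\int_{\Omega_j}|\nabla\Pi F(u)|^2. \tag{10}$$

Sum over $j$ and absorb the last term in (9). ∎

**Proof of Theorem 1(a).** Take $v=\Pi X(u)$ in (8). Lemma 2 and Hölder's inequality give

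$$\mathcal E(u)\le C\big(\|w\|_{L^p}+\|z\|_{L^p(\mu)}\big)\mathcal E(u)^{1-1/p}.$$

Since $\int|f|^p+\int|f|^pd\mu\le C\mathcal E(u)$, inequality (4) follows. ∎

**The assumptions on masks.** On each tetrahedron of a mask, the three components of the gradient are difference quotients along three voxel edges. Thus $\omega_{il}\in[1/(6\ell),1/\ell]$ on voxel edges and $\omega_{il}=0$ otherwise. This gives (A1).

Fix a large integer $K_0$. A spanning tree of the voxels has degree at most six; root it at a leaf. Repeatedly cut off a minimal rooted subtree with at least $K_0$ voxels, and merge any final remainder with an adjacent piece. For a mask with at least $K_0$ voxels, this gives face-connected cells of $K_0$ to $6K_0$ voxels. Summing along edge paths gives the second inequality of (A2), with $h/b\le CK_0/\ell$.

Allot the lowest corner of each voxel to that voxel's cell, and every other node to any cell containing it. A cell of $m$ voxels receives between $m$ and $4m+4$ nodes. So (A2) holds with $\kappa=4r(1+1/K_0)^2$. By continuity of $p^*$, Lemma 2 applies on $\mathcal M_s$ for any fixed $2<p<1/\theta$ and all large $\ell$.

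**Lemma 3.** *Fix $2<p<1/\theta$. There is $\beta>0$ such that, on $\mathcal M_s$, for large $\ell$ and $b\le1/8$, the solution of (8) satisfies at every node $\mathbf x_0$*

$$|f(\mathbf x_0)|^p\le C\ell^2\Big\{\int\phi|w|^p+\int\phi|z|^pd\mu\Big\},\qquad \phi(\mathbf x)=e^{-\beta|\mathbf x-\mathbf x_0|}.$$

*Proof.* We use exponential weights, as in Davies (1989). Test (8) with $\Pi(\phi X(u))$, and write $F_i=F(u_i)$ and $X_i=X(u_i)$.

On a voxel edge, $|\phi_i-\phi_l|\le C\beta\phi_i/\ell$. By (7), $|X_l||u_i-u_l|\le C|F_l||F_i-F_l|$. Lemma 1(i) and Young's inequality then give

$$(u_i-u_l)\cdot(\phi_iX_i-\phi_lX_l)\ge c\phi_i|F_i-F_l|^2-C\beta^2\ell^{-2}\phi_l|F_l|^2 .$$

On a cell, $\phi$ is constant up to a factor $1+O(\beta)$, so (10) holds with weight $\phi$ when $\beta$ is small. Summing and applying Hölder's inequality, we obtain

$$\ell^{-3}\sum_i\phi_i|F_i|^2+\ell^{-1}\sum_{\text{edges}}\phi_i|F_i-F_l|^2\le C\Big\{\int\phi|w|^p+\int\phi|z|^pd\mu\Big\}.$$

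The diameter condition provides a simple path of $\lceil\ell\rceil$ voxel edges starting at $\mathbf x_0$, and $\phi\ge c$ on it. For any values $y_i$ along such a path, Cauchy–Schwarz gives

$$|y_0|^2\le C\Big\{\ell^{-1}\sum|y_i|^2+\ell\sum|y_{i+1}-y_i|^2\Big\}. \tag{11}$$

Apply this to $y_i=F_i$. ∎

Both $\int\phi$ and $\int\phi\,d\mu$ are bounded. Lemma 3 and (2) therefore give $\Lambda_1,\Lambda_2\le C\ell^{2/p}$. Taking $p$ close to $1/\theta$ proves the upper bounds in Theorem 2.

### C | A resonant network

**Lemma 4.** *Let $\kappa>1$. There are numbers $\vartheta<1/2$, arbitrarily close to $1/p^*(\kappa)$, with the following property. There exist $\Gamma>1$ and sequences $m_j,c_j>0$, $\rho_j\in\{\kappa^{-1/2},\kappa^{1/2}\}$ and $u_j=(f_j,g_j)$, $j\in\mathbb Z$, such that*

$$m_j\asymp c_j\asymp\Gamma^j,\qquad |f_j|\asymp|u_j|\asymp\Gamma^{-\vartheta j},$$

$$c_j(u_{j+1}-u_j)-c_{j-1}(u_j-u_{j-1})=m_jJ_{\rho_j}u_j. \tag{12}$$

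*Proof.* Here $a,\tau,k,T,G$ refer to $\kappa$, and we use the coordinate $\zeta=f+ikg$. For a large integer $K$, define $u_0,\dots,u_K$ by

$$\zeta_j=\exp\{i\tau+(\tan a+i)jT/K\}.$$

These points lie on a logarithmic spiral whose tangent makes the angle $\pi/2-a$ with the radius. Extend the sequence by

$$u_{j+K+1}=\gamma J_1u_j,\qquad \gamma=e^{T\tan a}/G=\exp(-T\tan a/\cos2a)<1.$$

By (5),

$$\zeta_{K+1}-\zeta_K=e^{T\tan a}\sin a\sin2\tau\Big\{-\frac1{\sin(a+\tau)}+\frac{i}{\cos(a+\tau)}\Big\}.$$

This has argument $\pi-a-\tau$, so it is tangent to the spiral at $\zeta_K$. Applying $J_1^{-1}$ to $u_{K+1}-u_K$ shows that $\zeta_0-\zeta_{-1}$ is a positive multiple of $k^{-2}\tan(a+\tau)+i=\tan(a-\tau)+i$. It is therefore tangent to the spiral at $\zeta_0$.

For $0\le j\le K$, let $\varphi_j^-$ and $\varphi_j^+$ be the arguments of the incoming and outgoing edges, relative to $\zeta_j$. We have shown that $\varphi_0^-=\varphi_K^+=\pi/2-a$. All the other values equal

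$$\varphi^\pm=\pi/2-a\pm T/(2K)+O(K^{-2}).$$

For large $K$, it follows that $0<\varphi_j^-<\varphi_j^+<\pi/2$.

Put $y_j=c_j(u_{j+1}-u_j)$. Choose $c_j/c_{j-1}>0$ so that, in the coordinate $\zeta$, the vectors $y_j$ and $y_{j-1}$ have equal components along $\zeta_j$. Then $y_j-y_{j-1}$ is a positive multiple of $i\zeta_j$, which represents $kJ_{k^{-2}}u_j$. This is (12), with $\rho_j=k^{-2}$ and some $m_j>0$. By (6), the same ratios work in every quadrant, with $\rho_j$ alternating between $k^{-2}$ and $k^2$ from one quadrant to the next.

To find the growth rate, let

$$E_j=\det(u_j,y_j)=\det(u_{j+1},y_j)=c_j\det(u_j,u_{j+1}).$$

Then $E_j/E_{j-1}=\tan\varphi_j^+/\tan\varphi_j^-$. Multiplying over one quadrant gives

$$\Gamma^{K+1}:=c_{j+K+1}/c_j=\gamma^{-2}(\tan\varphi^+/\tan\varphi^-)^K .$$

Define $\vartheta$ by $\Gamma^{-\vartheta(K+1)}=\gamma$. Then $1/\vartheta>2$ and, as $K\to\infty$,

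$$\frac1\vartheta=2+\frac{K\log(\tan\varphi^+/\tan\varphi^-)}{\log(1/\gamma)}\longrightarrow2+\frac{T/(\sin a\cos a)}{T\tan a/\cos2a}=\frac1{\sin^2a}=p^*(\kappa).$$

The stated orders follow by periodicity, since no $u_j$ lies on an axis. ∎

**Cutting the network.** Restrict to $j\ge0$, reset $c_{-1}=0$, and define

$$(\mathsf Av)_j=m_j^{-1}\{c_j(v_j-v_{j+1})+c_{j-1}(v_j-v_{j-1})\}.$$

This operator is bounded and self-adjoint on the space $\mathcal H$ of sequences with $\sum m_jv_j^2<\infty$. Hence $\mathsf A^2+\rho$ is invertible on $\mathcal H$.

By (12), $(\mathsf A^2+\rho)f$ is supported on $\{0,1\}$. Subtract from $f$ the element of $\mathcal H$ with the same image, which is $O(\Gamma^{-j/2})$. The result $f^*$ satisfies $(\mathsf A^2+\rho)f^*=0$ and $|f_j^*|\le C\Gamma^{-\vartheta j}$. Since $\vartheta<1/2$, there is a fixed $j_0$ with $f^*_{j_0}\ne0$.

For a large integer $M$, redefine the sequences in either of two ways:

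- $f=f^*\mathbf 1_{j\le M-3}$, $\;g=\mathsf Af$, $\;z=f+\mathsf Ag/\rho$, $\;w=0$;
- $g=(\mathsf Af^*)\mathbf 1_{j\le M-3}$, $\;f=-\mathsf Ag/\rho$, $\;w=\mathsf Af-g$, $\;z=0$.

In both cases,

$$\mathsf Af-g=w,\qquad \mathsf Ag+\rho f=\rho z,\qquad f_{j_0}=f^*_{j_0}. \tag{13}$$

All four sequences are $O(U_j)$, where $U_j=\Gamma^{-\vartheta j}$, and vanish for $j\ge M$. The inputs $z$ and $w$ also vanish for $j<M-4$.

### D | Lower bounds in Theorems 1 and 2

We realize (13) as a mask, for two types of design:

- *Type I:* each node carries $1$ or $r$ observations, and $\kappa=4r$.
- *Type II:* each voxel contains $r_-$ or $r_+$ interior observations, $\kappa=r_+/r_->1$, and $\rho_0=\sqrt{r_-r_+}\,s^{-3}$. Here (A2) holds with single voxels as cells.

Write $p^*=p^*(\kappa)$ and fix a small $\varepsilon_1>0$. Choose $2<p<p^*$ and $\vartheta$ so that $|\vartheta-1/p^*|\le\varepsilon_1$ and $p\vartheta\ge1-\varepsilon_1/2$. For large $\ell$, put

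$$\delta=\ell^{-\varepsilon_1},\qquad \nu=\delta^{-3}\ell^{-2},\qquad M=\max\{j:\Gamma^j\le\ell^2\delta^{2p^*+10}\}.$$

**Step 1. The chain.** Every length below is rounded up to an even number of voxels. Each is at least $c/\delta$ voxels, so rounding has relative error $O(\delta)$.

For $0\le j\le M$, the *hub* $Q_j$ is a cube of side

$$H_j=(\nu m_j/\delta)^{1/2}\le C\delta^{p^*+3}.$$

The hubs stand in a row on a horizontal plane. Consecutive hubs are joined by a *passage* $P_j$, of length $\delta$ and square section of side $(\nu c_j\delta)^{1/2}\asymp\delta H_j$.

*Room* $j$ consists of $Q_j$ and a solid tower of height $\delta$ covering its top face, with one exception. In type I, when $\rho_j=\kappa^{1/2}$, the tower is replaced by vertical strands of height $4\delta$, one voxel thick. One strand stands on the same corner square of each $2\times2$ block of the top face.

In type I, the nodes of the strands carry $r$ observations and all other nodes carry one. In type II, the voxels of rooms with $\rho_j=\kappa^{1/2}$ contain $r_+$ observations and all others contain $r_-$. Up to factors $1+O(\delta)$:

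- room $j$ has volume $\nu m_j$ and $\mu$-mass $\nu\rho_jm_j$;
- the section of $P_j$ divided by its length is $\nu c_j$.

Moreover, $|P_j|\asymp\delta^2\nu m_j$. The chain has diameter $O(\delta\log\ell)=o(1)$ in units of $b$. It may be part of any larger mask with a design of the same type, provided that the rest touches it only at $Q_M$.

**Step 2. An approximate solution.** Let $\tilde u$ and $w$ equal $(f_j,g_j)$ and $w_j$ on room $j$, be affine along each passage, and vanish outside the chain. They are finite element functions. Let the data equal $z_j$ in room $j$ and zero elsewhere. Define the residual

$$\mathcal R(v)=\mathcal B(\tilde u,v)-\int wv_1-\int zv_2\,d\mu .$$

Let $\bar v_j$ be the mean of $v\in V_h^2$ on $Q_j$. The Poincaré and trace inequalities on a cube give

$$H_j^{-1}\int_{Q_j}|v-\bar v_j|+\int_{\partial Q_j}|v-\bar v_j|\le C\int_{Q_j}|\nabla v|. \tag{14}$$

On a voxel, the maximum modulus of a finite element function is at most a constant times its mean modulus. Combining this with (14) and integration along vertical lines gives

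$$\int_{\text{room }j}|v-\bar v_j|\,(d\mathbf x+d\mu)\le C\delta\int_{\text{room }j}|\nabla v|. \tag{15}$$

The gradient term of $\mathcal B$ on $P_j$ equals $\nu c_j\{1+O(\delta)\}$ times the scalar product of $u_{j+1}-u_j$ with the difference of the means of $v$ on the two ends. We make four replacements in $\mathcal R(v)$:

1. Removing the factor $1+O(\delta)$ costs at most $CU_j\int_{P_j}|\nabla v|$.
2. Replacing the end means by $\bar v_j$ and $\bar v_{j+1}$ costs at most $CU_j\delta^{-1}\int_{Q_j\cup Q_{j+1}}|\nabla v|$, by (14).
3. Dropping the other terms on $P_j$ costs at most $CU_j\int_{P_j}|v|$.
4. On room $j$, replacing $v$ by $\bar v_j$, the volume by $\nu m_j$ and the mass by $\nu\rho_jm_j$ costs at most $C\delta U_j\int_{\text{room }j}(|v|+|\nabla v|)$, by (15).

What remains is $\nu\sum_jm_j(\mathsf Af-g-w,\ \mathsf Ag+\rho f-\rho z)_j\cdot\bar v_j$, which vanishes by (13).

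Put $p'=p/(p-1)$ and $\|v\|_*=\|v\|_{L^{p'}}+\|\nabla v\|_{L^{p'}}$. Hölder's inequality gives $|\mathcal R(v)|\le\Theta\|v\|_*$, where

$$\Theta^p\le C\sum_{j\le M}U_j^p\big(\delta^2\nu m_j+\delta^{-p}H_j^3+\delta^p\nu m_j\big)\le C\nu\delta^2\sum_{j\le M}\Gamma^{j(1-p\vartheta)}\le C\nu\delta M=o(\nu).$$

We used $H_j^3\le C\delta^{p+2}\nu m_j$ and $\Gamma^{M\varepsilon_1/2}\le\delta^{-1}$.

**Step 3. The exact solution.** Let $u$ solve (8). Put $e=\tilde u-u$ and $v=\Pi X(e)$. On each tetrahedron, Lemma 1(iii) gives

$$|\nabla v|\le C\max|e|^{p/2-1}\,|\nabla\Pi F(e)|.$$

Hence $\|v\|_*\le C\mathcal E(e)^{1/p'}$, by Hölder's inequality. Lemma 2 gives $c\,\mathcal E(e)\le\mathcal B(e,v)=\mathcal R(v)$, so $\mathcal E(e)\le C\Theta^p$. Therefore

$$\int_{\text{room }j_0}|\hat f-f^*_{j_0}|^p\,d\mu=o(\nu),\qquad \mu(\text{room }j_0)\asymp\nu . \tag{16}$$

The fit thus reaches a fixed nonzero size in room $j_0$, although the inputs are $O(\Gamma^{-\vartheta M})$.

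All these estimates tolerate relative errors $O(\delta)$ in lengths. The same chain consequently works, uniformly, for all bandwidths in $[b,(1+\delta)b]$.

**Proof of Theorem 1(b).** Call the given exponent $p_1$. By continuity of $p^*$, we may decrease $\kappa$ to a rational number $r_+/r_->1$ for which still $p^*<p_1$. Use type II, with $\varepsilon_1$ so small that $p_1\vartheta>1$.

By (16) and Hölder's inequality, $\int|\hat f|^{p_1}d\mu\ge c\nu$. For either choice of inputs,

$$\int|z|^{p_1}d\mu+\int|w|^{p_1}\le C\nu\Gamma^{M(1-p_1\vartheta)}=o(\nu).$$

Finally, $h/b\le C/\ell\to0$. ∎

**Proof of the lower bounds in Theorem 2.** Use type I, and attach a rod to $Q_M$ to meet the diameter condition. By (16), the ratio of $\|\hat f\|_\infty$ to the sup norm of the input is at least

$$c\,\Gamma^{\vartheta M}\ge c\,\ell^{(\theta-\varepsilon_1)\{2-(2p^*+10)\varepsilon_1\}}.$$

With $w=0$ and $\varepsilon_1$ small, this bounds $\Lambda_1$.

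For $\Lambda_2$, take $z=0$ and return to the original units. Normalize $w$ so that $\|w\|_\infty=1$, and let $\bar w$ be its mean. There is $f\in\mathcal F$ with $\Delta_hf=(w-\bar w)/2$. Constant forcing does not affect $\hat f$, so by (2) the bias for this signal is $\hat f[0,w]/2$. ∎

### E | Proof of Theorem 3

We use the original units, and write $|\cdot|_1$, $|\cdot|_2$, $|\cdot|_\infty$ for norms of vectors. Put

$$D=\Psi^\top\Psi,\qquad \bar R_0=s^{-3}R_0,\qquad \bar R_1=s^{-1}R_1,\qquad \mathsf H=D+2\sqrt r\,\ell^4\bar R_1\bar R_0^{-1}\bar R_1 .$$

Then $\hat f_\lambda=\mathsf H^{-1}\Psi^\top z$. The matrix $D$ is diagonal, with entries in $[1,r]$. The matrix $\bar R_0$ has nonnegative entries, row sums at most one, and spectrum in $[c,1]$.

The inverse $\bar R_0^{-1}$ is also bounded in the sup norm. Indeed, the $j$th term of $\sum_j(I-\bar R_0)^j$ has spectral norm at most $(1-c)^j$ and at most $(2j+1)^3$ nonzero entries per row.

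Suppose $1\le t\le\min\{\ell,1/(8s)\}$. Then $\mathsf H\succeq c(I+t^2\bar R_1)$, and (11), with $t$ in place of $\ell$, gives $(\mathsf H^{-1})_{ii}\le C/t$. Since $\mathsf H^{-1}D\mathsf H^{-1}\preceq\mathsf H^{-1}$,

$$\operatorname{Var}\hat f_\lambda(\mathbf x)\le C/t\quad\text{at every node }\mathbf x. \tag{17}$$

We shall use a straight rod, one voxel thick and of length at least $1/2$, attached to the rest of the mask at one end only. A *bump of width $t$* is the interpolant $\phi$ of a fixed smooth bump of height one, stretched over $t$ voxels inside the rod. Edge weights are constant along each of the rod's four lines of nodes. Hence

$$|\phi|_1\asymp|\phi|_2^2\asymp t,\qquad |\bar R_1\phi|_\infty\le Ct^{-2}. \tag{18}$$

**Part (a).** Take $t=s^{-4/5}$. The stated estimator is $(D+t^2\bar R_1)^{-1}\Psi^\top z$. By diagonal dominance, the inverse has sup norm at most one. The bias is thus at most $t^2|\bar R_1f|_\infty\le s^2t^2$. The nodal variances are at most $C/t$, as in (17). There are $O(s^{-3})$ nodes, so the Gaussian maximal inequality gives the upper bound.

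For the lower bound, use a rod. By (18), both $0$ and $cs^2t^2\phi$ belong to $\mathcal F$. Their Kullback–Leibler divergence is $O(s^4t^5)=O(1)$, and their distance is $cs^{2/5}$. Le Cam's two-point inequality completes the proof.

**Part (b).** Theorem 2 and (17) bound the risk by

$$s^2\ell^{2+2\theta+\varepsilon/2}+C\{\log(1/s)/\ell\}^{1/2}.$$

At $\ell=s^{-2\alpha}$, we have $s^2\ell^{2+2\theta}=\ell^{-1/2}=s^\alpha$, which gives the claim.

**Part (c).** We may assume $\varepsilon<1/20$. Put $t=s^{-2\alpha-\varepsilon}$ and $t_1=s^{-6/7}$, so that $t<t_1$.

*The mask.* Take type I chains whose bandwidth intervals $[b,(1+\delta)b]$ cover $[st,st_1]$. Choose $\varepsilon_1<1/20$ so small that each amplifies its forcing by at least $\ell^{2\theta-\varepsilon}$. We need $O(s^{-\varepsilon_1}\log(1/s))$ chains, each of diameter at most $s^{1/7}$.

Add a solid cube of side $\lceil3t_1\rceil$ voxels, and a rod. Place these pieces at mutual distances at least $s^{1/8}$. Join them by corridors that touch each chain only at its last hub. For small $s$, the result fits in $[0,1]^3$ and belongs to $\mathcal M_s$.

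*The signal.* On each chain, let $w$ be the forcing term from Section D, normalized to sup norm one. Let $\chi$ be the nodal vector of a fixed smooth 3D bump, stretched over $t_1$ voxels in the middle of the solid cube. On that cube, set $w=ct_1^2\bar R_1\chi$, with $c$ such that $|w|_\infty\le1$. Set $w=0$ elsewhere.

Let $f\in\mathcal F$ have mean zero and satisfy $\Delta_hf=(w-\bar w)/2$. Its bias is $e/2$, where $e=\hat f[0,w]$. We claim that, for a small constant $c_2$ and every fixed $\lambda$,

$$\mathbb P\big(\|\hat f_\lambda-f\|_\infty\le c_2t^{-1/2}\big)\le\exp(-cs^{-\varepsilon}). \tag{19}$$

*Case 1: $\ell\le t$.* The rod holds $N_1\asymp1/(st)\ge s^{-\varepsilon}$ well-separated bumps $\phi_j$ of width $t$. By (18), every $v$ in their span satisfies $v^\top\mathsf Hv\le C|v|_2^2$. Cauchy–Schwarz gives $v^\top\mathsf H^{-1}v\ge c|v|_2^2$, and hence $|\mathsf H^{-1}v|_2\ge c|v|_2$.

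The Gaussian vector $(\phi_j^\top\hat f_\lambda)_j$ therefore has covariance at least $ctI$. The event in (19) confines it to a fixed cube of side $Cc_2t^{1/2}$. Bounding its density shows that the probability is at most $(Cc_2)^{N_1}\le2^{-N_1}$.

*Case 2: $t\le\ell\le t_1$.* One chain matches the bandwidth. Its own forcing produces a value of modulus at least $cb^2\ell^{2\theta-\varepsilon}$ at one of its nodes. All other forcing lies at least $s^{-1/56}$ bandwidths away, and by Lemma 3 contributes less than any power of $s$. Thus, for small $s$,

$$|e|_\infty\ge cs^2t^{2+2\theta-\varepsilon}\ge2s^\alpha .$$

*Case 3: $\ell\ge t_1$.* By (1), for some vector $g$,

$$De+2\sqrt r\,\ell^4\bar R_1g=0,\qquad \bar R_0g=\bar R_1e-s^2\bar R_0w .$$

Inside the solid cube, $\bar R_0$ and $\bar R_1$ are convolutions, and $\bar R_1$ is the seven-point Laplacian stencil. Hence $\bar R_0\bar R_1\chi=\bar R_1\bar R_0\chi$. Multiplying the first equation by $\chi^\top\bar R_0$ and eliminating $g$ gives

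$$s^2\chi^\top\bar R_1\bar R_0w=\chi^\top\bar R_1^2e+(2\sqrt r\,\ell^4)^{-1}\chi^\top\bar R_0De .$$

We have $|\bar R_1\chi|_2^2\asymp t_1^{-1}$, $|\bar R_1^2\chi|_1\le Ct_1^{-1}$ and $|\chi|_1\le Ct_1^3$. The left side is thus at least $cs^2t_1$, and the right side is at most $C|e|_\infty/t_1$. Therefore $|e|_\infty\ge cs^{2/7}\ge2s^\alpha$, because $\alpha>2/7$.

In Cases 2 and 3, some node has bias of modulus at least $s^\alpha$. By (17), its standard deviation is at most $Ct^{-1/2}=Cs^{\alpha+\varepsilon/2}$. The Gaussian tail bound gives (19).

*All values of $\lambda$ at once.* The matrices $S_\lambda=\Psi\mathsf H^{-1}\Psi^\top$ decrease with $\lambda$ in the positive semidefinite order, and every node is observed. Consequently,

$$\|\hat f_\lambda-\hat f_{\lambda'}\|_\infty\le|\operatorname{tr}S_\lambda-\operatorname{tr}S_{\lambda'}|\,|z|_2,\qquad 0\le\operatorname{tr}S_\lambda\le Cs^{-3}.$$

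The matrix $\bar R_1$ is the Laplacian of a connected graph with $O(s^{-3})$ nodes and weights at least $1/6$. Its spectral gap is thus at least $cs^6$, so $|f|_2$ is bounded by a power of $1/s$. The same holds for $|z|_2$, with probability tending to one.

On that event, a deterministic set of $s^{-C}$ values of $\lambda$, equally spaced in $\operatorname{tr}S_\lambda$, approximates every $\hat f_\lambda$ within $s$. A union bound in (19) now shows that, with probability tending to one,

$$\inf_{\lambda>0}\|\hat f_\lambda-f\|_\infty\ge c_2s^{\alpha+\varepsilon/2}-s\ge s^{\alpha+\varepsilon}.$$

This completes the proof. ∎
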